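# Leap-Frog as a Slice Sampler: A Sharp Ergodicity Threshold for Monomial Gamma Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monomial Gamma Hamiltonian Monte Carlo uses the kinetic function $|p|^{1/a}$. In one dimension it is a slice sampler, because an exact trajectory sweeps out one energy contour. We ask what the *numerical* trajectory sweeps out. For $a>1$ and strongly convex potentials growing like $|x|^\omega$, the answer does not depend on the step size. If $a\ge 2-2/\omega$, the leap-frog map is ergodic on the whole phase plane. A single trajectory, with no momentum resampling and no Metropolis step, then samples every slice exactly, and after weighting it samples the target. If $a<2-2/\omega$, almost every trajectory escapes to infinity. In any dimension $d$, exactly $(2^N-2)^d$ points return to themselves after $N$ steps, and all are hyperbolic.

## 1 Introduction

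Hamiltonian Monte Carlo (HMC) [1] and slice sampling [2] both draw from a density $\pi\propto e^{-U}$ by adding an auxiliary variable. Zhang et al. [3] connected them through the kinetic functions $|p|^{1/a}$. In one dimension, the exact dynamics performs the conditional step of a generalized slice sampler, and the autocorrelation vanishes as $a\to\infty$. They also observed that the leap-frog integrator loses accuracy at "turnovers", where the momentum changes sign. Livingstone et al. [4] later proved that heavy-tailed momenta give negligible moves in the tails of light-tailed targets. Nishimura et al. [5] built an energy-preserving integrator for $a=1$.

For smooth Hamiltonians, the long-run behavior of leap-frog is explained by a nearly conserved modified energy and by invariant tori [6]. That theory does not apply to the cusp of $|p|^{1/a}$. Ergodic theorems for HMC, such as [7], concern the Markov chain and rely on fresh momenta.

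The closest earlier work is in dynamical systems. With $U=x^2/2$, unit step and kinetic function $\log|p|$, the leap-frog recursion becomes Hénon's map $(x,y)\mapsto(x+1/y,\,y-x-1/y)$. Devaney [8] coded its orbits by the baker transformation and asked about its ergodicity; see also [9, 10]. That map is a formal endpoint $a=\infty$ and lies outside the family treated here. For bouncing-ball maps, which also receive one energy kick per oscillation, Dolgopyat [11] and De Simoi [12] found parameter ranges in which escaping orbits have measure zero.

In this paper we determine the almost-everywhere behavior of the one-dimensional integrator for every $a>1$ and every step size. The potential need not be symmetric. We find an ergodic phase and an escaping phase, and we settle the critical case between them. Two classical ideas underlie the proof: coding orbits by an action principle [13], and testing recurrence by Dirichlet energy [14], which [15] extends to non-reversible Markov chains. Our main task is to make the second idea apply to a deterministic map.

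## 2 Solving the leap-frog dynamics via a convex action

Let $U\in C^2(\mathbb R^d)$ be strongly convex. Let $K(p)=m^{-1}\sum_i|p_i|^{1/a}$ with $a>1$ and $m>0$, and put $\gamma=1-1/a\in(0,1)$. The leap-frog map $T(x,p)=(x',p')$ with step size $\epsilon>0$ is
$$q=p-\tfrac\epsilon2\nabla U(x),\qquad x'=x+\epsilon\nabla K(q),\qquad p'=q-\tfrac\epsilon2\nabla U(x').$$
Off a null set, $T$ is invertible and preserves Lebesgue measure $\mu$. We describe an orbit $(x_k,p_k)$ by its half-step momenta $q_k$, which satisfy
$$x_{k+1}-x_k=\epsilon\nabla K(q_k),\qquad q_k-q_{k-1}=-\epsilon\nabla U(x_k).\tag{1}$$

Let $W$ be the Legendre transform of $\epsilon U$. Then $x_k=\nabla W(q_{k-1}-q_k)$, and (1) says that $(q_k)$ is a critical point of the action
$$\sum_k\big[W(q_{k-1}-q_k)-\epsilon K(q_k)\big].\tag{2}$$
With $r_k=\epsilon\nabla^2U(x_k)$ and $V_k=-\epsilon\nabla^2K(q_k)$, its Hessian is
$$Q(\eta)=\sum_k(\eta_{k-1}-\eta_k)^*r_k^{-1}(\eta_{k-1}-\eta_k)+\sum_k\eta_k^*V_k\eta_k.\tag{3}$$

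Since $a>1$, $K$ is strictly concave on each orthant. The action is therefore strictly convex once the signs of the momenta are fixed. In particular, every finite pattern of signs occurs, however small $\epsilon$ is.

## 3 Formulating leap-frog as a slice sampler

### 3.1 Revisiting the exact dynamics

Let $d=1$ and $H=U+K$. An exact trajectory stays on its initial contour $H=h$. The time it spends near $x$ is proportional to $[h-U(x)]_+^{a-1}$. This is the conditional distribution of the Monomial Gamma slice sampler (MG-SS) with parameter $a$ [3]. Other slices are reached only by resampling the momentum.

### 3.2 From one contour to all slices

A numerical trajectory changes contour at each turnover. If $T$ is ergodic, these errors spread it uniformly over each region $\{H\le h\}$, whose $x$-marginal is proportional to $[h-U(x)]_+^a$. The errors then do the work of resampling.

They may instead drive the energy to infinity. The following heuristic, which the proofs do not use, predicts when. For $U\approx|x|^\omega$, a turnover changes the energy by about $|\epsilon U'|^{1/a}\approx H^s$, where $s=(1-1/\omega)/a$. Preservation of area suggests a diffusion with generator $\partial_HH^{2s}\partial_H$. That diffusion is recurrent exactly when $2s\le1$.

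## 4 Theoretical analysis

Proofs are in the Appendix. We write $f\asymp g$ when $f/g$ lies between two positive constants.

**Assumption A.** $U\in C^3(\mathbb R)$, $U''(x)\asymp(1+|x|)^{\omega-2}$ for some $\omega\ge2$, and $U'''/U''$ is bounded.

**Ergodicity or escape.** Our main result confirms the prediction.

**Theorem 1.** *Let $d=1$ and let Assumption A hold. Let $a>1$, $m>0$ and $\epsilon>0$ be arbitrary.*

1. *If $a\ge2-2/\omega$, then $T$ is conservative and ergodic. That is, every wandering set is null, and every invariant subset of $\mathbb R^2$ is null or has null complement.*
2. *If $a<2-2/\omega$, then $H(x_k,p_k)\to\infty$ for almost every initial point.*

**Sampling with one trajectory.** In the first phase, the picture of Section 3.2 is exact.

**Corollary 2.** *In case 1, let $h>\min U$ and let $\varphi$ be bounded and measurable. Write $H_k=H(x_k,p_k)$. For almost every initial point, as $N\to\infty$,*
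$$\frac{\sum_{k<N}\varphi(x_k)\mathbf 1\{H_k\le h\}}{\sum_{k<N}\mathbf 1\{H_k\le h\}}\to\frac{\int\varphi\,[h-U]_+^a\,dx}{\int[h-U]_+^a\,dx},\qquad \frac{\sum_{k<N}\varphi(x_k)e^{-H_k}}{\sum_{k<N}e^{-H_k}}\to\int\varphi\,d\pi.$$

The exact flow thus performs the MG-SS step with parameter $a$ on one slice. Its discretization performs the step with parameter $a+1$ on every slice, with no step-size bias.

**Periodic orbits in any dimension.** The next result is a counterpart of Devaney's coding [8].

**Theorem 3.** *Let $U\in C^2(\mathbb R^d)$ be strongly convex, $a>1$ and $\epsilon>0$. For every $N\ge1$, $T^N$ has exactly $(2^N-2)^d$ fixed points. At none of them does its derivative have an eigenvalue of modulus one.*

**Case study.** A Gaussian target has $\omega=2$, so $T$ is ergodic for every $a>1$. The same holds for one-parameter logistic regression with a Gaussian prior. The strict inequality is needed: at $a=1$ the position stays on a grid of spacing $\epsilon/m$. For $U=x^2+x^4$, trajectories escape when $1<a<3/2$, and $T$ is ergodic when $a\ge3/2$. The value $a=2$, used in the experiments of [3], gives ergodicity for every target satisfying Assumption A.

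## 5 Long trajectories in practice

**The price of ergodicity.** Corollary 2 does not give an efficient algorithm. The plane has infinite area, so the fraction of steps spent in any bounded set tends to zero. The Metropolis step suffers in both phases.

**Corollary 4.** *Let $U(x)=\sum_{i=1}^dU_i(x_i)$, where each $U_i$ satisfies Assumption A, and let $a>1$. Let $\mathrm{acc}_N$ be the stationary acceptance rate of HMC with $N$ leap-frog steps. For every fixed $\epsilon>0$, $L^{-1}\sum_{N\le L}\mathrm{acc}_N\to0$ as $L\to\infty$.*

By contrast, for $a=1/2$, a Gaussian target and small $\epsilon$, a conserved quadratic form keeps $\mathrm{acc}_N$ close to one for all $N$.

**Scope.** The results concern the unmodified integrator in exact arithmetic. They do not cover the reflected or softened variants in [3], and they give no rate of convergence.

## 6 Conclusion

For $a>1$, discretization changes the link between HMC and slice sampling at every step size. Depending on whether $a\ge2-2/\omega$, one trajectory either samples all slices or eventually leaves all of them. The convex action exists in every dimension, but we have proved the dichotomy only for $d=1$. Higher dimensions and the range $1/2<a<1$ are left open.

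## Appendix

### A. Orbit segments and the proof of Theorem 3

**Lemma 5.** *Fix $q_0$, $q_N$ and a sign for each coordinate of $q_1,\dots,q_{N-1}$. Exactly one orbit segment has these data, and it is a $C^1$ function of $(q_0,q_N)$.*

*Proof.* $W$ is superlinear and $K$ is sublinear, so (2) attains its minimum on the closed orthant. At the boundary, $-K$ has inward derivative $-\infty$, while $W$ is $C^1$. The minimum is therefore interior, and by strict convexity it is the only critical point. The implicit function theorem gives the regularity. ∎

*Proof of Theorem 3.* If one coordinate of $q_k$ has constant sign, that coordinate of $x_k$ is strictly monotone, so the orbit is not periodic. This leaves $(2^N-2)^d$ periodic sign patterns. For each of them, $\max|q_k|\le C\sum|q_k-q_{k-1}|$. The periodic action is then coercive, and the proof of Lemma 5 gives exactly one solution.

An eigenvalue $\lambda$ with $|\lambda|=1$ would give a nonzero solution of the linearized equations with $\eta_{k+N}=\lambda\eta_k$. Summation by parts over one period gives $Q(\eta)=0$, which is impossible. ∎

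From now on $d=1$, Assumption A holds, and $U$ is minimal at $0$. Constants $c,C>0$ and $\rho<1$ depend only on $U,a,m,\epsilon$ and may change between lines. With $\kappa=\epsilon/(ma)$,
$$x_{k+1}-x_k=\kappa\,\mathrm{sgn}(q_k)|q_k|^{-\gamma},\qquad V_k=\gamma\kappa|q_k|^{-1-\gamma},\qquad c\le r_k\le C(1+|q_k-q_{k-1}|).$$
Time reversal, $q_k\mapsto-q_{N-k}$, preserves (1) and area. The reflection $(x,q)\mapsto(-x,-q)$ replaces $U$ by $U(-\cdot)$, which also satisfies Assumption A. Every estimate below therefore has mirror images.

We read $Q$, with $\eta_0=\eta_N=0$, as an electrical ladder. *Edge* $k$ joins *sites* $k-1$ and $k$ and has resistance $r_k$. Site $k$ has weight $V_k$. Let $r(k,i)$ be the total resistance between sites $k$ and $i$. We use four facts.

**(F1)** Put $D=r_1\cdots r_N\det Q$. Cramer's rule for a tridiagonal matrix gives $\partial x_N/\partial q_0=1/D$ at fixed $q_N$. Hence $d\mu=dq_0\,dq_N/D$.

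**(F2)** Deleting edge $u$ splits $Q$ into a left form $Q_u^-$ and a right form $Q_u^+$. Put $D_u^+=r_{u+1}\cdots r_N\det Q_u^+$ and $Z_u^+=(Q_u^+)^{-1}_{uu}$, and define $D_u^-,Z_u^-$ symmetrically. An empty side has $D=1$ and $Z=0$. The matrix determinant lemma gives
$$D=D_u^-D_u^+Z_u,\qquad Z_u=Z_u^-+r_u+Z_u^+.$$
In the same way, $D_u^+$ factors at any edge $k>u$.

**(F3)** For any of these forms and any of its sites $k,i$, Cauchy–Schwarz gives
$$Q^{-1}_{kk}=\max_\eta\eta_k^2/Q(\eta)\le r(k,i)+1/V_i.$$
For $i=0$ or $i=N$, the last term is omitted.

**(F4)** $D\ge r(0,N)$, with equality when all site weights vanish. If $Q^0$ has the same resistances and any nonnegative site weights, then $Q\le Q^0+\mathrm{diag}(V)$. Hence $D\le D^0\exp\sum_k(Q^0)^{-1}_{kk}V_k$.

### B. Runs

A *run* is a maximal block of consecutive sites on which $q_k$ has one sign. It is *long* if its length is at least 2, and a *singleton* otherwise. To a length $n$ we attach scales of position, force, momentum, resistance and expansion:
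$$X_n=n^{1/(\omega a-\omega+1)},\quad F_n=X_n^{\omega-1},\quad P_n=nF_n,\quad R_n=P_n/X_n,\quad\Lambda_n=R_nF_n^{-1-\gamma}.$$
Then $nP_n^{-\gamma}=X_n$, and $F_n=R_n^\sigma$ with $\sigma=(\omega-1)/(\omega a-1)$. Moreover $\tau:=\sigma(1+\gamma)<1$, since this inequality rearranges to $\omega(a-2+1/a)+\gamma>0$. Thus $\Lambda_n=R_n^{1-\tau}\to\infty$. Also $\Lambda_n/n=F_n^{-\gamma}/X_n\to0$.

For a run on sites $1,\dots,n$, call the edges $2,\dots,n$ *inner*, and put $t_k=\min(k-1,n-k)$.

**Lemma 6.** *In every run of length $n$:*

1. *$|q_1|,|q_n|\le CF_n$, and $|q_k|\ge ct_kF_n$;*
2. *on inner edges, $|x_k|\le CX_n$ and $r_k\le CR_n/n$;*
3. *any $n/10$ or more of the edges $1,\dots,n+1$ have total resistance at least $cR_n$.*

*Proof.* Take the run positive. Then $x_k$ increases, so $q_k$ is concave. Let $P=q_h$ be its maximum. Concavity gives $q_k\ge t_kP/n$, so
$$\sum_{1<k<n}q_k^{-\gamma}\le CnP^{-\gamma}.$$
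Also $x_h\le0\le x_{h+1}=x_h+\kappa P^{-\gamma}$. Hence $|x_k|\le B:=CnP^{-\gamma}$ on the inner edges and on edges $h,h+1$.

If $q_1\ge1$, then $|x_1|\le B+\kappa$ and $q_1\le q_1-q_0=\epsilon|U'(x_1)|$. In every case, then, $q_1\le C(1+B)^{\omega-1}$, and the same bound holds for $q_n$. Summing increments gives $P\le Cn(1+nP^{-\gamma})^{\omega-1}$, which forces $P\le CP_n$.

Consequently $x_1,\dots,x_{n+1}$ are spaced at least $cX_n/n$ apart. At most $1+C\theta n$ of them satisfy $|x_k|\le\theta X_n$. Taking $\theta$ small proves part 3 for large $n$. For bounded $n$, it follows from $r_k\ge c$.

For $n\ge3$, the same count gives $2P\ge\sum_{k=2}^n\epsilon|U'(x_k)|\ge cnF_n$. So $P\asymp P_n$ and $B\le CX_n$, which proves parts 1 and 2. For $n\le2$, they follow from $P\le C$. ∎

**Lemma 7.** *Almost every orbit has infinitely many long runs in both time directions. The states whose current site is a singleton form a set of finite area.*

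*Proof.* Suppose $q_k>0$ for all large $k$. By concavity $q_k$ is eventually nondecreasing and $O(k)$. The first property gives $x_k\le0$, and the second gives $x_k\to\infty$. So all runs are finite.

A forward orbit made of singletons is bounded, by Lemma 6. Take two forward orbits with the same signs and the same $q_0$, and with $q_1>q_1'$. By induction in (1), $x_k'-x_k$ is positive and increasing, so $q_k-q_k'\to\infty$. Each $q_0$ therefore admits at most one alternating forward orbit, and Fubini's theorem proves the first claim.

At a singleton, $|q_k|\le C$ and $x_k,x_{k+1}$ have opposite signs. Hence $|x_k|\le\kappa|q_k|^{-\gamma}$. This region has finite area because $\gamma<1$. ∎

Discard the exceptional orbits. Let $\Omega$ be the set of states at which a long run begins, and let $S:\Omega\to\Omega$ advance to the next long run. Then $S$ is invertible and preserves $\mu$. The sign and length of the run divide $\Omega$ into *cells* $A_n^\pm$, $n\ge2$. Applying (F1) and (F4) to the sites $1,\dots,n$ gives
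$$\mu(A_n^\pm)\le CF_n^2/R_n.\tag{4}$$

A *word* $w$ is a finite list of runs with alternating signs, and $[w]$ is the set of states that realize it. By Lemma 5, $[w]$ is parametrized by the two momenta just outside the word. Each ranges freely over a half-line. In particular $\mu(A\cap S^{-1}A')>0$ for any two cells; if their signs agree, insert a singleton between them.

### C. Loss of memory

A *middle edge* of a long run splits it into two parts whose sizes differ by at most one.

**Lemma 8.** *Let a word on sites $1,\dots,N-1$ consist of runs numbered $0,1,\dots$, with run $0$ long. Fix $q_N$ and let $q_0$ range over its half-line. The following quantities then vary by at most $C\rho^j$:*

1. *$\log V_k$ and $\log r_k$ for $k\ge u_j:=b_j+\lfloor n_j/2\rfloor$, where run $j$ has first site $b_j$ and length $n_j$;*
2. *$\log D_u^+$, if run $j$ is long and $u$ is one of its middle edges.*

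*Proof.* Let $\delta_k$ and $I_k$ be the derivatives of $q_k$ and $x_k$ along the family. By (1),
$$\delta_{k-1}=\delta_k+r_kI_k,\qquad I_k=I_{k+1}+V_k\delta_k,\qquad\delta_N=0.$$
Backward induction shows that both sequences are positive and decreasing. We may therefore use $q_1$ as the parameter, so that $\delta_1=1$.

Write $R^{(j)},F^{(j)}$ for the scales of run $j$, $e_j$ for its last site, and $I^{(j)}=I_{u_j}$. The parameter ranges over an interval of length at most $CF^{(0)}$. It suffices to bound each derivative by $C\rho^j/F^{(0)}$.

*Step 1: decay.* Lemma 6 gives
$$I^{(0)}\le C/R^{(0)},\qquad V_{e_j}\ge c(R^{(j)})^{-\tau},\qquad\delta_{e_j}\ge cR^{(j+1)}I^{(j+1)}.$$
It also gives
$$\delta_{b_j-1}\ge(1+cR^{(j)}V_{e_j})\delta_{e_j}\ge(1+c)\delta_{e_j},\tag{5}$$
so $\delta_{u_j}\le C\rho^j$.

For a large constant $M$, put $\hat R_j=\max(R^{(j)},M)$, $\Theta_j=\hat R_j^{1-\sigma}I^{(j)}$ and $t=\hat R_{j+1}/\hat R_j$. Since $I^{(j)}\ge I^{(j+1)}+V_{e_j}\delta_{e_j}$,
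$$\frac{\Theta_{j+1}}{\Theta_j}\le\frac{t^{1-\sigma}}{1+cR^{(j+1)}(R^{(j)})^{-\tau}}.$$
There are three cases.

- If $t\le1/2$, the ratio is at most $2^{\sigma-1}$.
- If $t>1/2$ and $R^{(j+1)}\ge M$, the denominator is at least $ctM^{1-\tau}$. For large $M$, the ratio is at most $1/2$.
- Otherwise $t\le1$ and $R^{(j)}<2M$, so the ratio is at most $(1+c/(2M))^{-1}$.

Hence
$$(R^{(j)})^{1-\sigma}I^{(j)}\le C\rho^j/F^{(0)}.\tag{6}$$

*Step 2: single sites.* Let *block* $j$ consist of the sites $u_j\le k<u_{j+1}$; the last block ends at $N-1$. For $k$ in this block, put $e=e_j$ and
$$z_k=\min\{1/V_k,\ r(k,e)+1/V_e\}.$$
Every site $i$ of the block has $V_i\delta_i\le I^{(j)}$ and $I_i\le I^{(j)}$. Therefore $\delta_k\le z_kI^{(j)}$. We claim that
$$z_k\le C(F^{(j)})^\gamma|q_k|\le C(R^{(j)})^{1-\sigma}|q_k|.\tag{7}$$

The second inequality follows from $\tau<1$. If $|q_k|\le F^{(j)}$, the first follows from $z_k\le1/V_k$. Otherwise $1/V_e\le C(F^{(j)})^\gamma|q_k|$, and we must bound $r(k,e)$. The $t_k$ inner edges between $k$ and $e$ contribute at most $Ct_kF_n\le C|q_k|$, where $n$ is the length of the run containing $k$. If $k>e$, edge $e+1$ adds at most $C(1+|q_e|+|q_{e+1}|)$, which is at most $C|q_k|$ by Lemma 6(1). This proves (7).

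The derivatives of $\log V_k$ and $\log r_k$ are bounded by $2\delta_k/|q_k|$ and $CI_k$. So (6) and (7) prove part 1.

*Step 3: the determinant.* By (F3), $\partial\log D_u^+/\partial V_k=(Q_u^+)^{-1}_{kk}\le z_k$. The site weights in block $i\ge j$ thus contribute at most
$$2\sum_k\frac{z_k}{|q_k|}V_k\delta_k\le C(R^{(i)})^{1-\sigma}I^{(i)}.$$
By (6), these contributions sum to at most $C\rho^j/F^{(0)}$.

For an edge $k>u$, (F2) gives $0\le\partial\log D_u^+/\partial r_k\le1/(r_k+Z_k^+)$. The linearized equations give $\delta_k=Z_k^+I_k$, so this bound equals $I_k/\delta_{k-1}$. That ratio is bounded, and hence is at most $C(I^{(0)}/\delta_{k-1})^\sigma$. The derivative of $r_k$ is bounded by $Cr_kI_k=C(\delta_{k-1}-\delta_k)$. The resistances therefore contribute at most
$$C(I^{(0)})^\sigma\sum_{k>u}\frac{\delta_{k-1}-\delta_k}{\delta_{k-1}^\sigma}\le\frac{C}{F^{(0)}}\int_0^{\delta_u}s^{-\sigma}ds\le\frac{C\rho^j}{F^{(0)}}.\qquad∎$$

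Apply part 1 from both ends of longer and longer words. It shows that two orbits with the same signs at all times coincide. The signs therefore generate the Borel sets of $\Omega$.

Let $\mathcal F_i^j$ be the σ-field generated by the word from the $i$-th through the $j$-th long run. The atoms of $\mathcal F_0^0$ are the cells.

**Lemma 9.** *There are numbers $\psi_k=C\rho^k$ with the following property. For every $k\ge0$, every atom $[w]$ of $\mathcal F_0^k$, and all $B\in\mathcal F_{-\infty}^0$ and $B'\in\mathcal F_k^\infty$,*
$$\mu(B\cap B'\mid w)\ge e^{-\psi_k}\mu(B\mid w)\,\mu(B'\mid w).\tag{8}$$

*Proof.* Let $\alpha,\alpha'$ be left extensions of $w$, and let $\beta,\beta'$ be right extensions. Each consists of finitely many runs, possibly none, and a boundary value. We show that
$$\left|\log\frac{D(\alpha w\beta)\,D(\alpha'w\beta')}{D(\alpha w\beta')\,D(\alpha'w\beta)}\right|\le C\rho^k.\tag{9}$$
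Factor $D=D_u^-D_u^+Z_u$ at a middle edge of long run number $\lfloor k/2\rfloor$. Let this run have length $n$, and let $j\ge\lfloor k/2\rfloor$ runs of $w$ precede it.

Fix $\beta$. By uniqueness, replacing $\alpha$ by $\alpha'$ moves the orbit on $w\beta$ within the family of Lemma 8. So $\log D_u^+$ changes by at most $C\rho^j$. Symmetrically, $\log D_u^-$ changes by at most $C\rho^{k/2}$ when $\beta$ is replaced. It remains to treat $Z_u$.

First, $Z_u\asymp R_n$ for all extensions. The upper bound follows from (F3), using the end sites of the run. For bounded $n$, the lower bound follows from $r_u\ge c$. For large $n$, let $\eta$ fall from $1$ at site $u$ to $0$ at site $u+\lceil n/8\rceil$, linearly in accumulated resistance. Lemma 6 gives
$$1/Z_u^+\le Q_u^+(\eta)\le C/R_n+CnP_n^{-1-\gamma}\le C/R_n.$$
This proves (9) for bounded $k$.

For large $k$, fix $\beta$ and put $i=\lfloor j/2\rfloor$. From $u_i$ onward, the coefficients for $\alpha$ and $\alpha'$ agree within a factor $e^{C\rho^i}$. So do $r_u$ and $Z_u^+$.

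Now let $\eta$ minimize $Q_u^-$ for $\alpha$ subject to $\eta_{u-1}=1$. The minimum is $1/Z_u^-$. This vector solves the linearized equations to the left of $u-1$, so it is increasing. The mirror image of (5) gives $\theta:=\eta_{u_i}\le C\rho^{j-i}$. The vector $(\eta-\theta)_+/(1-\theta)$ vanishes up to site $u_i$. Using it as a test vector for $\alpha'$ gives
$$1/Z_u^-(\alpha')\le e^{C\rho^i}(1-\theta)^{-2}/Z_u^-(\alpha).$$
Exchanging $\alpha$ and $\alpha'$ completes the proof of (9).

Take $\alpha',\beta'$ with no runs, and integrate over the four boundary values using (F1). This gives $\mu[\alpha w\beta]\,\mu[w]\ge e^{-\psi_k}\mu[\alpha w]\,\mu[w\beta]$. The monotone class theorem extends this to (8). ∎

### D. The network of run lengths

For $n\ge2$, let $Y_n$ be the value of $x_n$ on the segment with $q_1=q_n=0$ and positive momenta in between. Thus $Y_2=0$.

**Lemma 10.** *Every positive run of length $n\ge2$ has $|x_n-Y_n|\le CF_n^{-\gamma}$. Moreover $Y_{n+1}-Y_n\asymp F_n/R_n\asymp X_{n+1}-X_n$.*

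*Proof.* Use the family in Lemma 8 for a single run. On inner edges,
$$I_k\le I_2\le I^{(0)}+\sum_{2\le i<u_0}V_i\le CF_n^{-1-\gamma}.$$
The parameter range has length at most $CF_n$. Varying $q_0$ and then $q_{n+1}$ shows that each inner $x_k$ oscillates by at most $CF_n^{-\gamma}$ over the cell.

Inner positions stay bounded. So $q_0\to-\infty$ forces $q_1\to0$, and $q_{n+1}\to-\infty$ forces $q_n\to0$. Thus $Y_n$ is a limit of values of $x_n$, which proves the first claim.

Next, the segment on sites $1,\dots,n$ has $D\asymp R_n$. This follows from (F3) and (F4) with zero site weights in $Q^0$, because
$$\sum_{1<k<n}\frac{t_kR_n}{n}(t_kF_n)^{-1-\gamma}\le\frac{CnP_n^{-\gamma}}{X_n}=C.\tag{10}$$

Consider the segments with $q_n=0$, $q_0=y\le0$ and positive momenta in between. For $y<0$ they are limits of runs of length $n$. For $y=0$ the segment is a limit of runs of length $n+1$, so Lemma 6 gives $q_1\asymp F_n$ there. As $y$ increases from $-\infty$ to $0$, $q_1$ increases from $0$ to that value, and $x_n$ moves from $Y_n$ to $Y_{n+1}$. By (F1), $dx_n/dq_1\asymp1/R_n$. Finally, $F_n/R_n=X_n/n\asymp X_{n+1}-X_n$. ∎

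Suppose a positive long run of length $n$ is followed directly by a long run of length $n'$. Lemma 10, time reversal and (1) give
$$Y_{n'}-Y_n=\kappa\big(|q_n|^{-\gamma}-|q_{n+1}|^{-\gamma}\big)+O(F_n^{-\gamma}+F_{n'}^{-\gamma}).\tag{11}$$

Let $f$ be constant on cells, with value $f_\pm(n)$ on $A_n^\pm$. Define its energy by $\mathcal E(f)=\int_\Omega(f\circ S-f)^2d\mu$.

**Lemma 11.** *Let $A$ be a cell.*

1. *If $\hat f(n)=\frac12(f_+(n)+f_-(n))$, then $\|f-\hat f\|_2^2\le C\mathcal E(f)$.*
2. *If $a<2-2/\omega$, then $\mathcal E(f)$ is bounded away from zero over all such $f\in L^2$ with $f=1$ on $A$.*
3. *If $a\ge2-2/\omega$, there are finitely supported functions of the length alone that equal $1$ on $A$ and have arbitrarily small energy.*

*Proof.* The condition $a\ge2-2/\omega$ is equivalent to $(\omega-1)(1-2\gamma)\le1$.

*A lower bound on transitions.* Fix a large integer $\nu_0$. Put $\nu_{i+1}=\nu_i+\lceil\Lambda_{\nu_i}\rceil$ and $J_i=[\nu_i,\nu_{i+1})\cap\mathbb Z$. On $J_i\cup J_{i+1}$ each scale is constant up to a bounded factor, and we drop its subscript.

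Take $n,n'$ in this set, and consider the word $[n,n']$ whose first run is positive. By Lemma 10, $|Y_n-Y_{n'}|\le C\Lambda F/R=CF^{-\gamma}$. That lemma and its mirror images also give $|x_k|\ge cX$ on the three edges where the sign changes. On each of them, $|q_{k-1}|+|q_k|\ge cF$. So one of $|q_n|,|q_{n+1}|$ is at least $cF$, and by (11) both are.

Restrict the two boundary values to have modulus at most $c'F$, with $c'$ small. Then $|q_k|\ge c(t_k+1)F$ at every site of the word, and $r_k\le CR/n$ on every edge. Apply (F4) with $Q^0$ having the single weight $F^{-1-\gamma}$ at site $n$. We have
$$D^0=r(0,N)+r(0,n)\,r(n,N)F^{-1-\gamma}\le CR\Lambda,$$
and (F3) gives $(Q^0)^{-1}_{kk}\le C(t_k+1)R/n+F^{1+\gamma}$. The exponent in (F4) is bounded, by the computation in (10) and the convergence of $\sum t^{-1-\gamma}$. Hence
$$\mu[n,n']\ge cF^2/(R\Lambda)=cF^{1-\gamma}/\Lambda^2.\tag{12}$$

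Let $n,n'$ be independent and uniform on $J_i\cup J_{i+1}$, and put
$$s_i=\mathbb E(f_+(n)-f_-(n'))^2=\mathrm{Var}f_++\mathrm{Var}f_-+(\mathbb Ef_+-\mathbb Ef_-)^2.$$
By (12),
$$\mathcal E(f)\ge c\sum_iF_{\nu_i}^{1-\gamma}s_i.\tag{13}$$

*Part 1.* We have $\mathbb E(f_+(n)-f_-(n))^2\le2s_i$. Together with (4) and (13), this controls the lengths $n\ge\nu_0$. For the finitely many other lengths, use $\mu[n,n]>0$.

*Part 2.* Let $\bar f_i$ be the average of $f_+$ over $J_i$. Then $(\bar f_i-\bar f_{i+1})^2\le Cs_i$. By (12), $\mu(A_n^+)\ge c/|J_i|$ for $n\in J_i$, so $f\in L^2$ implies $\bar f_i\to0$. Cauchy–Schwarz and (13) give $\bar f_0^2\le C\mathcal E(f)\sum_iF_{\nu_i}^{\gamma-1}$, and
$$\sum_iF_{\nu_i}^{\gamma-1}\asymp\sum_{n\ge\nu_0}\frac{F_n^{\gamma-1}}{\Lambda_n}=\sum_{n\ge\nu_0}\frac{X_n^{1-(\omega-1)(1-2\gamma)}}{n}<\infty.$$
Since $A$ leads to every cell with positive measure, also $(1-\bar f_0)^2\le C_A\mathcal E(f)$. These two bounds prove part 2.

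*Part 3.* For large $L$, put $f_L(n)=\min\{1,(2-X_n/L)_+\}$. We first show that $\mathcal E(f_L)$ is bounded. Transitions through singletons have finite total measure, by Lemma 7. By the two symmetries, it remains to treat direct transitions from a positive run with $X_n\le2L$.

For such a transition, put $q_*=\min(|q_n|,|q_{n+1}|)$. Then $q_*\le C\min(F_n,F_{n'})$, so (11) and Lemma 10 give $|X_n-X_{n'}|\le Cq_*^{-\gamma}$. Use $(x_n,q_n)$ as area-preserving coordinates. Here $|x_n|\le CL$, and at fixed $x_n$ we have $\partial q_{n+1}/\partial q_n=1+r_{n+1}V_n\ge1$. Therefore
$$\mathcal E(f_L)\le C+CL\int_0^{CL^{\omega-1}}\min\{1,L^{-2}t^{-2\gamma}\}\,dt.$$
If $\gamma<1/2$, the last term is $O(L^{(\omega-1)(1-2\gamma)-1})$, which is bounded. If $\gamma\ge1/2$, bound the integrand by $L^{-1}t^{-\gamma}$ for $t\le1$ and by $L^{-2}t^{-1}$ for $t\ge1$. The term is again bounded.

The functions $f_L\circ S-f_L$ are thus bounded in $L^2$ and tend to zero pointwise. So they tend to zero weakly. By Mazur's lemma, convex combinations of them tend to zero in norm. The same combinations of the $f_L$ prove part 3. ∎

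### E. From energy to recurrence

The run lengths need not form a Markov chain. The next lemma shows that Lemma 9 is an adequate substitute. For a cell $A$, let $N_A$ be the set of its points that never return to $A$.

**Lemma 12.** *$\mu(N_A)=0$ if and only if $a\ge2-2/\omega$.*

*Proof.* Let $E_i^j$ denote conditional expectation given $\mathcal F_i^j$. It is defined because cells have finite measure. Norms are in $L^2(\Omega)$. For $g$, $G$ and $\hat G$ below, a subscript $j$ means composition with $S^j$.

Fix $M$, and let $g$ be the indicator that $S^jz\in A$ for some $0\le j\le M$. Then
$$g-g_1=\mathbf 1_{B_M}-\mathbf 1_{B_M'}.$$
Here $B_M$ consists of the points of $A$ with no visit at times $1,\dots,M+1$, and $B_M'$ of the points whose first visit is at time $M+1$. Put $\theta=\mu(B_M)$, which decreases to $\mu(N_A)$ as $M\to\infty$.

Let $G=E_{-\infty}^0g$, $\bar G=E_0^0g$ and $h=G-\bar G$. Invariance of $\mu$ gives
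$$\|g-g_1\|^2=2\langle g,g-g_1\rangle\le2\theta,\qquad\|G-G_1\|^2=2\langle G,g-g_1\rangle\le2\theta.$$
Write $g-G=\sum_{j\ge0}\Delta_j$, where $\Delta_j=(E_{-\infty}^{j+1}-E_{-\infty}^j)g$. The sum is finite, and
$$\|\Delta_j\|\le\|g-g_{j+1}\|+\|G_{j+1}-G_j\|\le(j+2)\sqrt{2\theta}.$$

On an atom of $\mathcal F_0^j$, (8) writes the joint law of past and future as a mixture. The independent coupling has weight $e^{-\psi_j}$, and the rest is another coupling of the same marginals. Cauchy–Schwarz therefore gives, for $h'=E_0^\infty h$,
$$\|h'-E_0^jh\|\le(1-e^{-\psi_j})\|h\|.$$
In particular $\|h'\|\le\vartheta\|h\|$, where $\vartheta=1-e^{-\psi_0}<1$. The function $g$ is $\mathcal F_0^\infty$-measurable, and $h'$ is orthogonal to $\bar G$. Hence
$$\|h\|^2=\langle h',g\rangle=\|h'\|^2+\sum_j\langle h'-E_0^jh,\Delta_j\rangle\le\vartheta^2\|h\|^2+\|h\|\sqrt{2\theta}\sum_j(j+2)\psi_j.$$
It follows that
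$$\|G-\bar G\|^2\le C\theta,\qquad\mathcal E(\bar G)\le C\theta,\tag{14}$$
with $C$ independent of $M$.

Suppose $a<2-2/\omega$. Since $\bar G\in L^2$ and $\bar G=1$ on $A$, Lemma 11(2) and (14) bound $\theta$ away from zero. Thus $\mu(N_A)>0$.

Suppose $a\ge2-2/\omega$. Let $\hat G$ be the average of $\bar G$ over the two signs. Lemma 11(1) and (14) give $\|G-\hat G\|^2+\mathcal E(\hat G)\le C\theta$. Take $f$ from Lemma 11(3), and put $\xi=f\circ S-f$. By time reversal, the joint measure of two consecutive long-run lengths is symmetric. So $\langle\xi,\hat G_1\rangle=-\langle\xi,\hat G\rangle$, and
$$\theta-\int_{B_M'}f\,d\mu=\langle\xi,G_1\rangle=\langle\xi,G_1-\hat G_1\rangle+\tfrac12\langle\xi,\hat G_1-\hat G\rangle\le C\sqrt{\theta\,\mathcal E(f)}.$$
The sets $B_M'$ are disjoint and $f$ is integrable, so the integral tends to zero as $M\to\infty$. Hence $\mu(N_A)\le C\mathcal E(f)$, which is arbitrarily small. ∎

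### F. Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1, case 1.* We use Hopf's argument; see [16]. By Lemma 12, the first return map to a cell $A$ is an invertible measure-preserving map of a finite measure space.

Let $E$ be $T$-invariant. Approximate $\mathbf 1_{E\cap A}$ in $L^1(A)$ by a function of the word between the $i$-th previous and the $i$-th next visit to $A$. Composition with powers of the return map does not change the error. So $E\cap A$ agrees, up to null sets, with a set in $\mathcal F_0^\infty$ and also with a set in $\mathcal F_{-\infty}^0$.

Now (8) with $k=0$ gives $0\ge e^{-\psi_0}\mu(E\mid A)\,\mu(E^c\mid A)$. Thus $E$ is null or full in each cell. The alternative is the same in all cells, because $\mu(A\cap S^{-1}A')>0$. Almost every orbit meets $\Omega$, so $T$ is ergodic. It is conservative because two halves of a wandering set of positive area would generate disjoint invariant sets.

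*Case 2.* Let $A^{(k)}$ be the set of points of $A$ with at least $k$ earlier visits. It belongs to $\mathcal F_{-\infty}^0$. The return map carries $A^{(k)}\setminus N_A$ onto $A^{(k+1)}$. By (8) and Lemma 12,
$$\mu(A^{(k+1)})\le(1-c_A)\mu(A^{(k)})$$
for some $c_A>0$. The points of $A$ with at least $k$ later visits have the same measure as $A^{(k)}$. Almost every orbit therefore passes through $N_A$ for some cell $A$.

The sets $T^kN_A$ are disjoint. For a bounded set $B$, this gives $\sum_k\mu(N_A\cap T^{-k}B)\le\mu(B)<\infty$. By the Borel–Cantelli lemma, almost every orbit visits $B$ only finitely often. ∎

*Proof of Corollary 2.* Hopf's ratio ergodic theorem [17, §2.2] applies to a conservative ergodic map preserving a σ-finite measure. For $f,g\in L^1$ with $g\ge0$ and $\int g>0$, it states that
$$\frac{\sum_{k<N}f\circ T^k}{\sum_{k<N}g\circ T^k}\to\frac{\int f}{\int g}\quad\text{almost everywhere}.$$
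Take $f=\varphi g$, with $g=\mathbf 1\{H\le h\}$ or $g=e^{-H}$. The section of $\{H\le h\}$ above $x$ has length $2m^a[h-U(x)]_+^a$. ∎

*Proof of Corollary 4.* Let $\varrho=\prod_i\varrho_i$ be the normalized density proportional to $e^{-H}$. Let $T_i$ be the leap-frog map of coordinate $i$. Then
$$\mathrm{acc}_N=\int\min(\varrho,\varrho\circ T^N)\,d\mu\le\prod_i\langle\sqrt{\varrho_i},\sqrt{\varrho_i}\circ T_i^N\rangle\le\langle\sqrt{\varrho_1},\sqrt{\varrho_1}\circ T_1^N\rangle.$$
In neither case of Theorem 1 does $T_1$ have an invariant set of finite positive area. So it has no nonzero invariant function in $L^2$. By von Neumann's mean ergodic theorem, the Cesàro means of the right side tend to zero. ∎
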